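# Extended Newton Methods for Objectives Measured in Different Units: Convergence Criteria and the Price of Line Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rescaling the objectives of a multiobjective problem does not change its Pareto optima, but it can destroy the known Kantorovich-type criteria for the extended Newton method. We ask whether the method itself needs comparable units. Assume that each Hessian is positive definite at the initial point and Lipschitz continuous around it. Let $\alpha$ be the length of the first Newton step times the largest ratio of a Hessian's Lipschitz constant to its own smallest eigenvalue at that point. We prove that the full-step method converges quadratically whenever $\alpha<(3-\sqrt5)/2$, in any units, and that this constant cannot be raised above $0.47$. Thus Kantorovich's constant $1/2$ is lost. With the Armijo line search, no constant works. For a fixed Armijo parameter, the threshold on $\alpha$ has the exact order $\max\{\Lambda^{-1/3},\kappa^{-1/2}\}$, where $\Lambda$ is the ratio of the largest to the smallest scale and $\kappa$ bounds the individual condition numbers. For three objectives, the lack of a unit-free criterion extends to every monotone line search whose first stepsize is bounded away from zero.

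**Key words.** Multiobjective optimization; Newton method; Kantorovich theorem; scaling; line search; $L$-average Lipschitz condition

**AMS subject classifications.** Primary, 90C29, 90C30; Secondary, 65K05

## 1. Introduction

Let $F=(F_1,\dots,F_m)^T$ be a twice continuously differentiable map on an open set $U\subseteq\mathbb R^l$. We are concerned with the local Pareto optima of the problem

$$\min_{x\in U}F(x).\tag{1.1}$$

The extended Newton method of Fliege, Graña Drummond and Svaiter [4] is built on the subproblem

$$\min_{d\in\mathbb R^l}\ \max_{j=1,\dots,m}M_j(x;d),\qquad M_j(x;d):=\nabla F_j(x)^Td+\tfrac12d^T\nabla^2F_j(x)d.\tag{1.2}$$

When all Hessians at $x$ are positive definite, (1.2) has a unique minimizer $s(x)$ and a value $\theta(x)\le0$. We study the method in its two usual forms. Both stop if $\theta(x_n)=0$.

**Algorithm 1.1** (full step). *Given $x_0\in U$, set $x_{n+1}:=x_n+s(x_n)$.*

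**Algorithm 1.2** (Armijo line search). *Given $x_0\in U$ and $\sigma\in(0,1)$, set $x_{n+1}:=x_n+\rho_ns(x_n)$, where $\rho_n$ is the largest $\rho\in\{1,\frac12,\frac14,\dots\}$ such that $x_n+\rho s(x_n)\in U$ and*

$$F_j(x_n+\rho s(x_n))\le F_j(x_n)+\sigma\rho\,\theta(x_n)\quad\text{for all }j.$$

Wang, Hu, Yu, Li and Yang [9] carried Kantorovich's theorem [6] and the majorizing function technique of [10] over to these algorithms. Suppose that $\|\nabla^2F_j(x_0)^{-1}\|\le a$ for all $j$ and that all Hessians are $L$-Lipschitz. They showed that Algorithm 1.1 converges quadratically if $aL\|s(x_0)\|<1/2$, and that Algorithm 1.2 produces the same iterates under a bound of the same form.

The constants $a$ and $L$ are shared by all objectives. Their product therefore compares the third derivative of one objective with the curvature of another, although one may be a cost and the other a mass. Multiplying one objective by a large constant can make $aL$ arbitrarily large. This raises the question of the present paper:

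*Does a Kantorovich theorem hold if each objective is compared only with itself?*

To make this precise, let $\mu_j>0$ be the smallest eigenvalue of $\nabla^2F_j(x_0)$, and let $L_j$ be a Lipschitz constant of $\nabla^2F_j$. Put

$$\omega:=\max_j\frac{L_j}{\mu_j},\qquad\alpha:=\omega\|s(x_0)\|,\qquad\Lambda:=\frac{\max_j\mu_j}{\min_j\mu_j},$$

and let $\kappa$ be the largest condition number of the matrices $\nabla^2F_j(x_0)$. A change of units leaves $\omega$ and $\kappa$ fixed, but can give $\Lambda$ any value in $[1,\infty)$. When the ratios $L_j/\mu_j$ are equal, the criterion of [9] reads $\alpha<1/(2\Lambda)$.

The answer is yes for Algorithm 1.1 and no for Algorithm 1.2. With the Lipschitz conditions imposed on the ball of radius $1/\omega$ about $x_0$, our results are as follows.

- Algorithm 1.1 converges quadratically if $\alpha<(3-\sqrt5)/2=0.3819\ldots$, for all $m$, $\Lambda$ and $\kappa$ (Corollary 3.2). This follows from a theorem under $L$-average Lipschitz conditions (Theorem 3.1). It also yields a convergence ball whose radius is independent of the units (Theorem 3.3).
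- Kantorovich's constant does not survive. Two objectives suffice for Algorithm 1.1 to break down with $\alpha$ arbitrarily close to $0.47$ (Theorem 3.4). The constant of quadratic convergence can also double, to first order in $\alpha$, for $m-1$ consecutive steps (Theorem 3.5).
- Algorithm 1.2 converges quadratically if $\alpha\le\frac15((1-\sigma)/\Lambda)^{1/3}$ or $\alpha\le1/(80\sqrt\kappa)$. It then takes at most $\lceil3\ln^+(\Lambda\alpha/(1-\sigma))\rceil$ damped steps (Theorem 4.2), and a logarithmic number of them can occur (Proposition 4.3).
- Both exponents are sharp. If $\max\{7\Lambda^{-1/3},8\kappa^{-1/2}\}\le\alpha\le1/3$, a single Armijo step can lead to a point that no critical point dominates, although the full step lands exactly on a local Pareto optimum (Theorem 4.5). With three objectives and sufficiently large $\Lambda$ and $\kappa$, this can happen for every monotone stepsize above a prescribed positive bound (Theorem 4.6).

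So the line search, which is meant as a safeguard, can lose a solution that the full-step method is guaranteed to find. We do not determine the exact constant for Algorithm 1.1. We prove only that it lies in $[(3-\sqrt5)/2,\,0.47]$.

For nonlinear equations, it is classical to normalize the Lipschitz condition by the derivative at the initial point [3, 10]. Problem (1.1) is different because rescaling the objectives changes the iterates. Dividing $F_j$ by $\mu_j$ makes [9] applicable, but to another sequence, which in general has another limit.

Chen, Tang and Yang [1] observed that imbalance among the objectives shortens the Armijo steps of steepest descent. Scaled and preconditioned subproblems are developed in [1, 2]. Global results for safeguarded and regularized Newton methods are given in [5, 11], the latter again with a common Lipschitz constant for the Hessians. We know of no earlier semi-local theorem for subproblem (1.2) that is independent of the units.

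The induction in Theorem 3.1 follows [9, 10]. The recursion that produces $(3-\sqrt5)/2$ is familiar from self-concordant minimization [8, Section 4.1.5]. The rejection of good unit steps in Section 4 is a relative of the Maratos effect [7].

Section 2 contains the assumptions and the auxiliary estimates. Algorithm 1.1 is analyzed in Section 3, and line searches in Section 4.

## 2. Notation and preliminary results

We write $\mathbf B(x,r)$ for the open Euclidean ball, $\mathbf\Delta_m$ for the unit simplex, $\succeq$ for the positive semidefinite order, and $\ln^+t:=\max\{\ln t,0\}$. For $\lambda\in\mathbf\Delta_m$, the symbols $F_\lambda$, $M_\lambda$ and $\mu_\lambda$ denote the $\lambda$-weighted sums of the $F_j$, $M_j$ and $\mu_j$. Inequalities between vectors are componentwise.

A point $x$ is *critical* if $\nabla F_\lambda(x)=0$ for some $\lambda\in\mathbf\Delta_m$. Every local Pareto optimum is critical. A critical point at which all Hessians are positive definite is a strict local minimizer of some $F_\lambda$, and hence a local Pareto optimum.

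### 2.1. Preliminary results about the Newton direction

Suppose that all Hessians at $x$ are positive definite. The optimality conditions for (1.2) provide a multiplier $\lambda=\lambda(x)\in\mathbf\Delta_m$ such that (see [4])

$$\nabla F_\lambda(x)+\nabla^2F_\lambda(x)s(x)=0,\qquad\theta(x)=-\tfrac12s(x)^T\nabla^2F_\lambda(x)s(x).\tag{2.1}$$

Since $\max_jM_j\ge M_\lambda$ for every $\lambda\in\mathbf\Delta_m$, we also have

$$\sqrt{2|\theta(x)|}\le\|\nabla^2F_\lambda(x)^{-1/2}\nabla F_\lambda(x)\|\quad\text{for every }\lambda\in\mathbf\Delta_m.\tag{2.2}$$

For the same reason,

$$\big[\,d\text{ minimizes }M_i(x;\cdot)\text{ and }M_j(x;d)\le M_i(x;d)\text{ for all }j\,\big]\ \Rightarrow\ s(x)=d.\tag{2.3}$$

**Definition 2.1.** *Let $\mu_1,\dots,\mu_m>0$, let $\mathbf B(x_0,R)\subseteq U$, and let $L:[0,R)\to\mathbb R_+$ be nondecreasing. We say that $F$ satisfies assumption $(\mathrm A_L)$ at $x_0$ if, for each $j$, we have $\nabla^2F_j(x_0)\succeq\mu_jI$ and*

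$$\|\nabla^2F_j(y)-\nabla^2F_j(x)\|\le\mu_j\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(u)\,du\quad\text{whenever }\|x-x_0\|+\|y-x\|<R.$$

*We say that $F$ satisfies assumption $(\mathrm A_\omega)$ at $x_0$, where $\omega>0$, if $\mathbf B(x_0,1/\omega)\subseteq U$ and, for each $j$, $\nabla^2F_j(x_0)\succeq\mu_jI$ and $\nabla^2F_j$ is $\omega\mu_j$-Lipschitz on this ball.*

Assumption $(\mathrm A_\omega)$ implies $(\mathrm A_L)$ with $L\equiv\omega$ and $R=1/\omega$. Both are preserved when $F_j$ and $\mu_j$ are multiplied by the same positive number. From now on $\mu_j$ need only be a lower bound for the eigenvalues, and we put

$$\Lambda:=\frac{\max_j\mu_j}{\min_j\mu_j},\qquad\chi:=\frac{2\Lambda}{1+\Lambda}\in[1,2).$$

The setting of [9] is the case $\Lambda=1$.

**Lemma 2.2.** *Suppose that $\nabla^2F_j(x)\succeq\nu\mu_jI$ for all $j$, where $\nu>0$. Then*

$$\|s(x)\|\le\chi\,\frac{\|\nabla F_\lambda(x)\|}{\nu\mu_\lambda}\quad\text{for every }\lambda\in\mathbf\Delta_m.$$

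*Proof.* Write $s:=s(x)$ and $\lambda':=\lambda(x)$. By (2.1),

$$-\|\nabla F_\lambda(x)\|\|s\|+\tfrac12\nu\mu_\lambda\|s\|^2\le M_\lambda(x;s)\le\theta(x)\le-\tfrac12\nu\mu_{\lambda'}\|s\|^2.$$

The claim follows because $\mu_{\lambda'}\ge\mu_\lambda/\Lambda$. □

**Remark 2.1.** The factor $\chi$ is exact. Take $l=1$, $F_1(x)=\Lambda(x^2/2-x)$ and $F_2(x)=x^2/2-\chi x$. Both models at $0$ have the value $-\chi^2/2$ at $d=\chi$. Hence $s(0)=\chi$ by (2.3), whereas $|F_1'(0)|/F_1''(0)=1$.

In particular, the bound $\|s(x)\|\le\|\nabla^2F_\lambda(x)^{-1}\|\|\nabla F_\lambda(x)\|$, stated for arbitrary $\lambda$ in [9, Lemma 2.5], is false in general. If it were true, it would give a unit-free criterion with the constant $1/2$. The convergence proofs in [9] use it only together with a bound on the inverse Hessians that is common to all objectives. That use is justified by Lemma 2.2 with $\Lambda=1$.

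### 2.2. Preliminary results about majorizing sequences

For $\beta>0$, put $t_0:=0$, $\tau_0:=\beta$, and

$$t_{n+1}:=t_n+\tau_n,\qquad\tau_{n+1}:=\chi\,\frac{\int_0^{\tau_n}L(t_n+u)(\tau_n-u)\,du}{1-\int_0^{t_{n+1}}L(u)\,du}.\tag{2.4}$$

We call $\beta$ *admissible* if (2.4) is well defined with positive denominators, and $t^*:=\lim t_n$ satisfies $t^*<R$ and $\int_0^{t^*}L(u)\,du<1$. For $\Lambda=1$, the sequence $\{t_n\}$ is the majorizing sequence of [9].

**Proposition 2.3.**

(i) *If $h(t):=\beta-t+\chi\int_0^tL(u)(t-u)\,du$ has a zero $r^*\in(0,R)$ with $h'(r^*)<0$, then $\beta$ is admissible and $t^*\le r^*$.*

(ii) *Let $L\equiv\omega$, $R=1/\omega$ and $\alpha:=\omega\beta<1$. If*

$$q:=\frac{\chi\alpha}{2(1-\alpha)^2}<1,\tag{2.5}$$

*then $\beta$ is admissible and $\omega\tau_n\le\alpha q^{2^n-1}$ for all $n$.*

*Proof.* (i) The function $h$ is convex and decreasing on $[0,r^*]$. Its Newton iterates $t_n'$, started at $0$, therefore increase and stay in $[0,r^*]$. Their increments $\tau'_n$ obey (2.4) with the smaller denominator $1-\chi\int_0^{t'_{n+1}}L$. As $L$ is nondecreasing, induction gives $\tau_n\le\tau_n'$ and $t_n\le t_n'$. Finally, $h'(r^*)<0$ implies $\int_0^{r^*}L<1$.

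(ii) Put $b_n:=\omega\tau_n/(1-\omega t_n)$. Then $b_0=\alpha$, and

$$1-\omega t_{n+1}=(1-\omega t_n)(1-b_n),\qquad b_{n+1}=\frac\chi2\cdot\frac{b_n^2}{(1-b_n)^2}.$$

If $b_n\le\alpha$, then $b_{n+1}\le(q/\alpha)b_n^2$. By induction, $\omega\tau_n\le b_n\le\alpha q^{2^n-1}$. Hence $1-\omega t^*=\prod_n(1-b_n)>0$. □

## 3. Convergence analysis of the full-step method

Quadratic convergence means Q-quadratic convergence, and it includes termination at the limit.

### 3.1. Convergence criterion

**Theorem 3.1.** *Suppose that $F$ satisfies $(\mathrm A_L)$ at $x_0$, that $\|s(x_0)\|\le\beta$, and that $\beta$ is admissible. Then Algorithm 1.1 is well defined and converges quadratically to a local Pareto optimum $\bar x$. Moreover,*

$$\|s(x_n)\|\le\tau_n\quad\text{and}\quad\|x_n-\bar x\|\le t^*-t_n\quad\text{for all }n.\tag{3.1}$$

*Proof.* Write $s_n:=s(x_n)$. Assume that $\|x_n-x_0\|\le t_n$ and $\|s_n\|\le\tau_n$, which is true for $n=0$. Then $\|x_{n+1}-x_0\|\le t_{n+1}$, and $(\mathrm A_L)$ gives

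$$\nabla^2F_j(x_{n+1})\succeq\mu_j\Big(1-\int_0^{t_{n+1}}L(u)\,du\Big)I\quad\text{for all }j.$$

So $s_{n+1}$ is defined. For $\lambda:=\lambda(x_n)$, we obtain from (2.1) that

$$\nabla F_\lambda(x_{n+1})=\int_0^1\big(\nabla^2F_\lambda(x_n+ts_n)-\nabla^2F_\lambda(x_n)\big)s_n\,dt.$$

By $(\mathrm A_L)$ and the monotonicity of $L$,

$$\|\nabla F_\lambda(x_{n+1})\|\le\mu_\lambda\int_0^{\|s_n\|}L(t_n+u)(\|s_n\|-u)\,du.\tag{3.2}$$

Apply Lemma 2.2 at $x_{n+1}$ with this $\lambda$. The factor $\mu_\lambda$ cancels, and we get $\|s_{n+1}\|\le\tau_{n+1}$. This completes the induction, so $\{x_n\}$ converges to a point $\bar x$ and (3.1) holds.

By (3.2), every cluster point $\bar\lambda$ of $\{\lambda(x_n)\}$ satisfies $\nabla F_{\bar\lambda}(\bar x)=0$. The Hessians at $\bar x$ are positive definite because $\int_0^{t^*}L<1$. Thus $\bar x$ is a local Pareto optimum.

The same estimates give $\|s_{n+1}\|\le K\|s_n\|^2$ with $K:=L(t^*)/(1-\int_0^{t^*}L)$. Once $K\|s_n\|\le1/3$, we have

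$$\|x_{n+1}-\bar x\|\le\tfrac32\|s_{n+1}\|\le\tfrac12\|s_n\|.$$

Hence $\|s_n\|\le2\|x_n-\bar x\|$, and so $\|x_{n+1}-\bar x\|\le6K\|x_n-\bar x\|^2$. □

**Corollary 3.2.** *Suppose that $F$ satisfies $(\mathrm A_\omega)$ at $x_0$ and that*

$$\alpha:=\omega\|s(x_0)\|<\frac{3-\sqrt5}2.$$

*Then Algorithm 1.1 converges quadratically to a local Pareto optimum $\bar x$. With $q\le\alpha/(1-\alpha)^2<1$ given by (2.5),*

$$\omega\|s(x_n)\|\le\alpha q^{2^n-1},\qquad\omega\|x_n-\bar x\|\le\frac{\alpha q^{2^n-1}}{1-q}.\tag{3.3}$$

*Proof.* The bound on $\alpha$ gives $\alpha<(1-\alpha)^2$. Since $\chi<2$, Proposition 2.3(ii) and Theorem 3.1 apply. □

**Remark 3.1.** (a) The length $\|s(x_0)\|$ still depends on the units. By Lemma 2.2, however, it is at most twice the distance $\delta$ from $0$ to the convex hull of the vectors $\nabla F_j(x_0)/\mu_j$. So the single condition $\omega\delta<(3-\sqrt5)/4$ ensures convergence for all choices of units at once.

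(b) With $2$ in place of $\chi$, the proof of Theorem 3.1 uses only two properties of a step: it minimizes some $M_\lambda(x_n;\cdot)$, and it makes no $M_j(x_n;\cdot)$ positive. The units may therefore be changed arbitrarily at every iteration.

(c) The choice $L(u)=2\gamma/(1-\gamma u)^3$ gives a unit-free $\gamma$-condition. In this case $h(t)=\beta-t+\chi\gamma t^2/(1-\gamma t)$, and Proposition 2.3(i) applies whenever $\gamma\beta<5-2\sqrt6$.

### 3.2. Estimation of convergence radius

**Theorem 3.3.** *Let $x^*$ be a local Pareto optimum. Suppose that $F$ satisfies $(\mathrm A_\omega)$ at $x^*$ and that $\nabla^2F_j(x^*)\preceq\kappa\mu_jI$ for all $j$. If*

$$\|x_0-x^*\|\le\frac1{8\omega\sqrt\kappa},$$

*then Algorithm 1.1 converges quadratically to a local Pareto optimum.*

*Proof.* After a dilation of the variable, we may assume that $\omega=1$. Put $r:=\|x_0-x^*\|\le1/8$. Then $F$ satisfies $(\mathrm A_{\omega'})$ at $x_0$ with the constants $(1-r)\mu_j$ and $\omega'=1/(1-r)$.

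Choose $\lambda$ with $\nabla F_\lambda(x^*)=0$, and put $G:=F_\lambda/\mu_\lambda$ and $H:=\nabla^2G(x_0)$. Then

$$(1-r)I\preceq H\preceq(\kappa+r)I,\qquad\|\nabla G(x_0)-H(x_0-x^*)\|\le r^2/2.$$

Since $M_\lambda(x_0;s(x_0))\le0$,

$$\|H^{1/2}s(x_0)\|\le2\|H^{-1/2}\nabla G(x_0)\|\le2r\sqrt{\kappa+r}+\frac{r^2}{\sqrt{1-r}}<0.29.$$

Hence $\omega'\|s(x_0)\|\le0.29\,(8/7)^{3/2}<0.36$, and Corollary 3.2 applies. □

For comparison, suppose that the $\mu_j$ and $\kappa$ take their best values at $x^*$, and that the Lipschitz constants equal $\omega\mu_j$. The radius in [9, Theorem 4.2] is then at most $1/(2\omega\Lambda\max\{\Lambda,\kappa\})$.

### 3.3. Sharpness

The examples use the cubic

$$g(u):=\tfrac12u^2-\tfrac16u^3,\qquad g''(u)=1-u.$$

Suppose that each $F_j$ is the sum of $\mu_jg(u)$, a linear function of $u$, and a function of the other variables. At a point with $u>1$, all models have negative curvature along the $u$-axis, so (1.2) is unbounded below. We then say that the method *breaks down*.

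**Example 3.1.** The order $\kappa^{-1/2}$ in Theorem 3.3 cannot be improved. For $\kappa>1$, take $F_1=g(u)+\kappa v^2/2$ and $F_2=g(u)-2u+v^2/2$, with $x^*=0$ and $\omega=1$. Let $x_0=(0,v_0)$, where $v_0^2=8/(\kappa-1)$. The minimizer $(2,-v_0)$ of $M_2(x_0;\cdot)$ gives both models the value $-2-v_0^2/2$. By (2.3), $x_1=(2,0)$, and the method breaks down there.

The next theorem shows that the loss of Kantorovich's constant is real. In its proof, the second objective moves an auxiliary variable away from the value preferred by the first. The first objective recovers this loss one step later, which pays for a step that it would otherwise forbid.

**Theorem 3.4.** *For every $c>0.47$, there are two cubic polynomials on $\mathbb R^3$ and a point $x_0$ such that $(\mathrm A_\omega)$ holds at $x_0$ with $\omega=1$ and $\alpha<c$, while Algorithm 1.1 breaks down at $x_3$.*

*Proof.* For $0<\varepsilon\le0.01$, let $x_0:=(0,0,\varepsilon)$ and

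$$\begin{aligned}F_1(u,y,z)&:=100\big(g(u)-0.47u+0.007\,(y/\varepsilon)^2+(z/\varepsilon)^2\big),\\F_2(u,y,z)&:=g(u)-0.53445u+10^{-4}(y/\varepsilon-1)^2+200\,(z/\varepsilon)^2.\end{aligned}$$

Then $(\mathrm A_\omega)$ holds with $\omega=1$, $\mu_1=100$ and $\mu_2=1$.

At $x_0$, the minimizer of $M_1$ is $(0.47,0,-\varepsilon)$. It gives $M_1=-111.045$ and $M_2<-200$. By (2.3), $x_1=(0.47,0,0)$, and $\alpha=\sqrt{0.47^2+\varepsilon^2}<c$ for small $\varepsilon$.

At $x_1$, we have $g'=0.35955$ and $g''=0.53$. The minimizer of $M_2$ is $(0.33,\varepsilon,0)$. It gives

$$M_2=-0.0289585,\qquad M_1=100\,(-0.0364485+0.0288585+0.007)=-0.059.$$

By (2.3), $x_2=(0.8,\varepsilon,0)$.

At $x_2$, we have $g'=0.48$ and $g''=0.2$. The trial step $(0.21,-\varepsilon,0)$ gives

$$M_1=100\,(0.0021+0.00441-0.007)=-0.049,\qquad M_2=-0.0069245.$$

Thus $\theta(x_2)\le-0.0069245$. On the other hand, every step whose first component $d_1$ is at most $0.2$ has

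$$M_2\ge-0.05445\,d_1+0.1\,d_1^2\ge-0.00689.$$

So the first component of $s(x_2)$ exceeds $0.2$, and $u>1$ at $x_3$. □

As $\alpha\to0$, the ratio $q$ in (3.3) behaves like $\alpha/2$ when $\Lambda=1$, and like $\alpha$ when $\Lambda$ is large. No estimate independent of $m$ and $\Lambda$ can avoid this doubling.

**Theorem 3.5.** *Let $m\ge2$, $0<\beta\le1/3$ and $\delta>0$. There are $m$ cubic polynomials on $\mathbb R^{m+1}$ and a point $x_0$ such that $(\mathrm A_\omega)$ holds at $x_0$ with $\omega=1$ and $\alpha\le\beta+\delta$, and the iterates of Algorithm 1.1 satisfy*

$$\|s(x_n)\|\ge\beta^{2^n}\quad\text{for }n=0,\dots,m-1.$$

*Proof.* In this proof, $j$ and $n$ range over $0,\dots,m-1$ unless stated otherwise. Put $\xi_n:=\beta^{2^n}$, $u_0:=0$ and $u_{n+1}:=u_n+\xi_n\le1/2$. Let $f_j(u):=g(u)-c_ju$, where $c_j$ is chosen so that the Newton step for $f_j$ at $u_j$ equals $\xi_j$. Then $f_j'(u_{j+1})=-\xi_j^2/2$. Define

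$$\phi_{j,n}:=f_j'(u_n)\xi_n+\tfrac12f_j''(u_n)\xi_n^2=f_j(u_{n+1})-f_j(u_n)+\tfrac16\xi_n^3.$$

For $n>j$, put $d:=\sum_{i=j+1}^n\xi_i\le\xi_j^2/(1-\xi_j^2)$. Expanding $f_j$ at $u_{j+1}$ and using $\sum_{i=j+1}^n\xi_i^3\le d^3$, we find

$$\Phi_{j,n}:=\sum_{i=j+1}^n\phi_{j,i}\le\frac d2\big((1-\xi_j)d-\xi_j^2\big)<0.$$

We now choose numbers $E_{j,n}$, for $0\le n\le m$, and scales $\mu_j$ such that $E_{j,j+1}=0$, all other $E_{j,n}$ are positive, and

$$\mu_jD_{j,n}\le\mu_nD_{n,n}\quad\text{for all }j,n,\qquad\text{where }D_{j,n}:=\phi_{j,n}+E_{j,n+1}-E_{j,n}.\tag{3.4}$$

This is done in three stages.

1. Set $E_{j,j}:=1$, so that $D_{j,j}<0$. For $n>j$, set $E_{j,n+1}:=-\Phi_{j,n}-(n-j)\delta'$, with $\delta'>0$ so small that these numbers are positive. Then $D_{j,n}=-\delta'$ for $n>j$.
2. Set $\mu_j:=\vartheta^j$, where $\vartheta\in(0,1)$ satisfies $\vartheta\max_n|D_{n,n}|\le\delta'$. This gives (3.4) for $n>j$.
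3. Choose $E_{j,j-1},\dots,E_{j,0}$, in this order, so large that (3.4) holds for $n<j$. This does not affect the earlier stages.

Let $z_0:=0$, and let $z_1,\dots,z_m$ be the unit coordinate vectors of $\mathbb R^m$ multiplied by $\varepsilon$. Denote the barycentric coordinates with respect to these points by $\zeta_0,\dots,\zeta_m$. Define

$$F_j(u,z):=\mu_j\Big(f_j(u)+\sum_{n=0}^mE_{j,n}\zeta_n(z)^2\Big).$$

The sum is a positive definite quadratic function with minimizer $z_{j+1}$, and its Hessian is proportional to $\varepsilon^{-2}$. For small $\varepsilon$, assumption $(\mathrm A_\omega)$ therefore holds at the origin with $\omega=1$.

Put $x_n:=(u_n,z_n)$ for $0\le n\le m$. Then $x_{n+1}-x_n$ minimizes $M_n(x_n;\cdot)$, and $M_j(x_n;x_{n+1}-x_n)=\mu_jD_{j,n}$. By (3.4) and (2.3), the points $x_n$ are the iterates of Algorithm 1.1. Finally, $\alpha=\sqrt{\beta^2+\varepsilon^2}\le\beta+\delta$ for small $\varepsilon$. □

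## 4. Convergence analysis under line search

Throughout this section, $F$ satisfies $(\mathrm A_\omega)$ at $x_0$, we write $\alpha:=\omega\|s(x_0)\|$, and $\kappa$ is a number such that

$$\nabla^2F_j(x_0)\preceq\kappa\mu_jI\quad\text{for all }j.$$

Both algorithms commute with dilations of the variable, and they are unaffected by a common positive factor in all objectives. In the proofs we therefore assume that

$$\omega=1,\qquad1=\min_j\mu_j\le\max_j\mu_j=\Lambda.\tag{4.1}$$

We also put $\eta(x):=\sqrt{2|\theta(x)|}$.

### 4.1. Convergence criterion for the Armijo rule

**Lemma 4.1.** *Assume (4.1). Let $x\in\mathbf B(x_0,1/2)$, and write $s:=s(x)$ and $\eta:=\eta(x)$. Then $\|s\|\le\sqrt2\,\eta$. If $\|s\|\le1/2$, the Armijo stepsize $\rho$ at $x$ has the following properties.*

(i) *$\rho\in\{1,1/2\}$.*

(ii) *If $\rho=1/2$, then $3(1-\sigma)\eta^2<\Lambda\|s\|^3$.*

(iii) *If $\|s\|\le1/8$, then $\eta(x+\rho s)\le\frac35\eta$.*

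*Proof.* We have $\nabla^2F_j(x)\succeq\frac12\mu_jI$ for all $j$. Put $\lambda:=\lambda(x)$ and $H:=\nabla^2F_\lambda(x)$. By (2.1),

$$\eta^2=s^THs\ge\tfrac12\mu_\lambda\|s\|^2\ge\tfrac12\|s\|^2,\tag{4.2}$$

which is the first claim. If $\|s\|\le1/2$, then $x+s\in\mathbf B(x_0,1)$.

(i) Since $M_j(x;s/2)=\frac12M_j(x;s)-\frac18s^T\nabla^2F_j(x)s$, Taylor's formula gives

$$F_j(x+s/2)-F_j(x)\le\tfrac12\theta(x)-\tfrac1{16}\mu_j\|s\|^2+\tfrac1{48}\mu_j\|s\|^3\le\tfrac12\sigma\theta(x).$$

(ii) If the unit step is rejected, then for some $j$,

$$\sigma\theta(x)<F_j(x+s)-F_j(x)\le\theta(x)+\tfrac16\Lambda\|s\|^3.$$

(iii) Put $x':=x+\rho s$. Then

$$\nabla^2F_\lambda(x')\succeq H-\mu_\lambda\rho\|s\|I\succeq(1-\rho/4)H.$$

Moreover, $\nabla F_\lambda(x')=-(1-\rho)Hs+e$ with $\|e\|\le\frac12\mu_\lambda\rho^2\|s\|^2$. By (4.2),

$$\|H^{-1/2}e\|\le\rho^2\sqrt{\mu_\lambda/2}\,\|s\|^2\le\rho^2\|s\|\eta\le\rho^2\eta/8.$$

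Now (2.2) yields

$$\eta(x')\le\frac{1-\rho+\rho^2/8}{\sqrt{1-\rho/4}}\;\eta.$$

The fraction is less than $3/5$ for $\rho=1$ and for $\rho=1/2$. □

**Theorem 4.2.** *Suppose that $F$ satisfies $(\mathrm A_\omega)$ at $x_0$ and that*

$$\text{(a)}\quad\alpha\le\frac15\Big(\frac{1-\sigma}\Lambda\Big)^{1/3}\qquad\text{or}\qquad\text{(b)}\quad\alpha\le\frac1{80\sqrt\kappa}.$$

*Then Algorithm 1.2 is well defined, stays in $\mathbf B(x_0,1/(2\omega))$, and converges quadratically to a local Pareto optimum. Every stepsize is $1$ or $1/2$, and the number of stepsizes equal to $1/2$ is at most*

$$\Big\lceil3\ln^+\frac{\Lambda\alpha}{1-\sigma}\Big\rceil.$$

*Proof.* Assume (4.1), and write $s_n:=s(x_n)$ and $\eta_n:=\eta(x_n)$. In both cases $\alpha\le1/5$, so $q\le5/16$ in (3.3). The iterates of Algorithm 1.1 therefore stay in $\mathbf B(x_0,0.3)$, and their steps have length at most $\alpha$.

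If no unit step is rejected, Corollary 3.2 completes the proof. Otherwise, let $k$ be the first index at which this happens. Then $x_k\in\mathbf B(x_0,0.3)$ and $\|s_k\|\le\alpha$, so Lemma 4.1(ii) gives

$$\eta_k^2<\frac{\Lambda\alpha^3}{3(1-\sigma)}.\tag{4.3}$$

We claim that

$$x_n\in\mathbf B(x_0,1/2)\quad\text{and}\quad\|s_n\|\le1/8\quad\text{for all }n\ge k.\tag{4.4}$$

*Case (a).* By (4.3), $\eta_k^2<1/375$, so $\eta_k<1/19$ and (4.4) holds for $n=k$. Suppose that it holds for $k,\dots,n$. Lemma 4.1 then gives $\eta_i\le(3/5)^{i-k}\eta_k$ for $k\le i\le n+1$. Hence

$$\|x_{n+1}-x_0\|<0.3+\frac52\cdot\frac{\sqrt2}{19}<\frac12,\qquad\|s_{n+1}\|\le\frac{\sqrt2}{19}<\frac18.$$

*Case (b).* Put $\lambda:=\lambda(x_0)$, $G:=F_\lambda/\mu_\lambda$, $H_0:=\nabla^2G(x_0)$ and $\|d\|_0:=\|H_0^{1/2}d\|\ge\|d\|$. By (2.1),

$$\gamma:=\|H_0^{-1/2}\nabla G(x_0)\|=\|s_0\|_0\le\sqrt\kappa\,\alpha\le1/80.$$

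On $\mathbf B(x_0,1/6)$ we have $\frac56H_0\preceq\nabla^2G\preceq\frac76H_0$. Suppose that $x_n$ lies in this ball and that $G(x_n)\le G(x_0)$. The lower Hessian bound gives $\|x_n-x_0\|_0\le2.4\gamma$. The upper bound then gives $\|H_0^{-1/2}\nabla G(x_n)\|\le3.8\gamma$. Since $M_\lambda(x_n;s_n)\le0$, it follows that

$$\|s_n\|\le\|s_n\|_0\le2.4\cdot3.8\,\gamma<1/8.$$

Thus $\|x_{n+1}-x_0\|\le11.52\gamma<1/6$. Also $G(x_{n+1})\le G(x_0)$, because no objective increases. Induction from $n=0$ proves (4.4).

By (4.4) and Lemma 4.1, we have $\eta_n\le(3/5)^{n-k}\eta_k$ for all $n\ge k$. If the unit step is rejected at $x_n$, then Lemma 4.1(ii) and $\|s_n\|\le\sqrt2\,\eta_n$ imply $\eta_n>(1-\sigma)/\Lambda$. Together with (4.3), this gives

$$(5/3)^{n-k}<\Big(\frac{\Lambda\alpha}{1-\sigma}\Big)^{3/2}.$$

So $0\le n-k<3\ln(\Lambda\alpha/(1-\sigma))$, which proves the bound on the number of damped steps.

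All later steps are full steps, and $\|s_n\|\to0$. At each $x_n$, assumption $(\mathrm A_\omega)$ holds with the constants $\mu_j/2$ and $\omega=2$. Corollary 3.2, applied at a sufficiently late iterate, gives quadratic convergence to a local Pareto optimum. □

The damped steps do occur, even if the initial Hessians are multiples of the identity and $\alpha$ is arbitrarily small.

**Proposition 4.3.** *Let $\Lambda\ge1$ and $0<\beta\le1/5$. Consider*

$$F_1:=\Lambda\big(u+\tfrac12u^2+p(v)\big),\qquad F_2:=-u+\tfrac12u^2+p(v),\qquad p(v):=-\beta v+\tfrac12v^2+\tfrac16v^3,$$

*with $x_0=(0,0)$. Then $\omega=\kappa=1$ and $\beta\le\alpha\le9\beta/8$. For every $\sigma$, Algorithm 1.2 takes at least $\ln(\Lambda\alpha/9)$ steps with stepsize $1/2$.*

*Proof.* The Hessians at $x_0$ are $\Lambda I$ and $I$, and $(\mathrm A_\omega)$ holds with $\omega=1$. Consider a point $x=(u,v)$ with $u,v\in[0,1/5]$ and $\xi:=-p'(v)/p''(v)\in(0,1/5]$. Put $P:=\frac12(1+v)\xi^2$.

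Both models are minimized in the second variable by $\xi$. Hence $s(x)=(d,\xi)$, where $d$ minimizes the maximum of

$$\Lambda\big((1+u)d+\tfrac12d^2-P\big)\quad\text{and}\quad-(1-u)d+\tfrac12d^2-P.$$

On $[0,P]$, the first function increases and the second decreases. The first is at most the second at $d=0$, and exceeds it at $d=P$. The minimizer is therefore their crossing point in $[0,P]$. In particular,

$$M_1(x;s(x))=\theta(x),\qquad|\theta(x)|\le2P=(1+v)\xi^2.$$

Since $F_1(x+s(x))-F_1(x)=\theta(x)+\Lambda\xi^3/6$, the unit step is rejected whenever $\Lambda\xi\ge8$. By Lemma 4.1(i), the stepsize is then $1/2$. At the next iterate, $\xi$ is multiplied by

$$\frac{4(1+v)-\xi}{8(1+v)+4\xi}\in\Big[\frac25,\frac12\Big].$$

We start from $\xi_0=\beta$, so that $\beta\le\alpha\le\sqrt{\beta^2+\beta^4/4}$. As long as all steps have been halved, we have

$$\beta e^{-n}\le\xi_n\le\beta2^{-n},\qquad0\le v_n\le\beta,\qquad0\le u_n\le0.4\beta^2.$$

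The preceding argument thus applies at every $x_n$ with $0\le n\le\ln(\Lambda\beta/8)$. Finally, $\beta/8\ge\alpha/9$. □

### 4.2. Failure of monotone line searches

Let $0<\alpha\le1/3$ and $\varepsilon:=\alpha/2$. On $\mathbb R^2$, define

$$N_A(u,v):=g(u)+A\Big(\frac v\varepsilon-1\Big)^2,\qquad P_C(u,v):=g(u)-2u+C\Big(\frac v\varepsilon\Big)^2+\frac{v^3}6,$$

and put $x_0:=(0,-\varepsilon)$.

**Lemma 4.4.** *Let $A\ge1$ and $\Lambda\varepsilon^3\ge4A$. Suppose that the objectives are $N_A$ and one or more functions $\Lambda P_{C'}$ with $\varepsilon^2\le C'\le C$. Then the following statements hold.*

(i) *Assumption $(\mathrm A_\omega)$ holds at $x_0$ with $\omega=1$, with scale $1$ for $N_A$ and scale $\Lambda$ for the other objectives. Moreover, $s(x_0)=(0,\alpha)$ and $\theta(x_0)=-4A$, and $x_0+s(x_0)$ is a local Pareto optimum.*

(ii) *The Armijo stepsize at $x_0$ is $1/2$ for every $\sigma$.*

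(iii) *Every critical point $y$ with $N_A(y)\le4A$ satisfies*

$$P_C(y)\ge-4+C\Big(\frac{12A}{12A+4C+1}\Big)^2.$$

*Proof.* (i) The Hessians of $N_A$ and $P_{C'}$ are $1$-Lipschitz. At $x_0$ they equal $\operatorname{diag}(1,2A/\varepsilon^2)$ and $\operatorname{diag}(1,2C'/\varepsilon^2-\varepsilon)$, which are both $\succeq I$.

The model of $N_A$ is minimized by $d=(0,2\varepsilon)$, with value $-4A$. At this $d$, the model of $\Lambda P_{C'}$ equals $-\Lambda\varepsilon^3\le-4A$. So $s(x_0)=d$ by (2.3). The point $x_0+d=(0,\varepsilon)$ is a strict local minimizer of $N_A$, hence a local Pareto optimum.

(ii) The unit step increases $P_{C'}$ by $\varepsilon^3/3$. The half step decreases $N_A$ by $3A$, and decreases $\Lambda P_{C'}$ by $\Lambda(C'-\varepsilon^3/6)\ge\Lambda\varepsilon^2/2\ge2A$. The required decrease is $2A\sigma$.

(iii) Write $y=(u,\varepsilon w)$. Since $P_{C'}$ is affine in $C'$, criticality means that $(1-t)N_A+tP_{\bar C}$ is stationary at $y$ for some $t\in[0,1]$ and $\bar C\in[\varepsilon^2,C]$. That is,

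$$u-\tfrac12u^2=2t,\qquad2A(1-t)(1-w)=t\big(2\bar Cw+\tfrac12\varepsilon^3w^2\big).$$

The first equation forces $t\le1/4$ and $0\le u\le2$. Hence $g(u)\ge0$ and $g(u)-2u\ge-4$.

Now $N_A(y)\le4A$ gives $w\ge-1$. The second equation excludes $-1\le w\le0$, because its left side would be positive and its right side would not. If $0<w\le1$, it gives $6A(1-w)\le(2C+\frac12)w$. In every case $w\ge12A/(12A+4C+1)$, and the claim follows. □

**Theorem 4.5.** *Let $0<\alpha\le1/3$, $\Lambda\ge256/\alpha^3$ and $\kappa\ge64/\alpha^2$. There are two cubic polynomials on $\mathbb R^2$ and a point $x_0$ such that $(\mathrm A_\omega)$ holds at $x_0$ with $\omega=1$ and with these values of $\alpha$, $\Lambda$ and $\kappa$, and such that the following hold.*

(i) *Algorithm 1.1 reaches a local Pareto optimum in one step.*

(ii) *For every $\sigma$, if $x_1$ is the first iterate of Algorithm 1.2, no critical point $y$ satisfies $F(y)\le F(x_1)$.*

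*Consequently, no continuation from $x_1$ along which the objectives do not increase, including Algorithm 1.2, can reach or accumulate at a critical point.*

*Proof.* Take $F:=(N_8,\Lambda P_8)$. Then $\Lambda\varepsilon^3\ge32$, so Lemma 4.4 applies with $A=C=8$. The Hessians of $N_8$ and $P_8$ at $x_0$ are $\preceq(64/\alpha^2)I$.

Assertion (i) is Lemma 4.4(i). By Lemma 4.4(ii), $x_1=(0,0)$, where $N_8=8$ and $P_8=0$. By Lemma 4.4(iii), a critical point $y$ with $N_8(y)\le8$ satisfies

$$P_8(y)\ge-4+8\,(96/129)^2>0.$$

This proves (ii). The last statement follows from the continuity of $F$. □

Fix $\sigma$, and consider all problems satisfying $(\mathrm A_\omega)$ with given bounds $\Lambda$ and $\kappa$. By Theorems 4.2 and 4.5, the supremum of the values $c\le1/3$ for which $\alpha<c$ guarantees convergence of Algorithm 1.2 to a local Pareto optimum lies between two positive constant multiples of $\max\{\Lambda^{-1/3},\kappa^{-1/2}\}$. For Algorithm 1.1, Corollary 3.2 shows that $c=1/3$ works for all $\Lambda$ and $\kappa$.

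One might blame the coarse backtracking factor $1/2$. The last theorem shows that a finer search does not help.

**Theorem 4.6.** *Let $0<\alpha\le1/3$ and $\rho_*>0$. There are three cubic polynomials on $\mathbb R^2$ and a point $x_0$ such that $(\mathrm A_\omega)$ holds at $x_0$ with $\omega=1$ and $\|s(x_0)\|=\alpha$, Algorithm 1.1 reaches a local Pareto optimum in one step, and the following holds. If $\rho\ge\rho_*$ and $x_1:=x_0+\rho s(x_0)$ satisfies $F(x_1)\le F(x_0)$, then no critical point $y$ satisfies $F(y)\le F(x_1)$.*

*Proof.* Put

$$\delta:=\min\{2\rho_*,\varepsilon/8\},\qquad C:=6/\delta,\qquad A:=C/\delta,\qquad\Lambda:=4A/\varepsilon^3,$$

and take $F:=(N_A,\Lambda P_C,\Lambda P_{\varepsilon^2})$. Lemma 4.4(i) gives the first assertions.

We have $x_1=(0,\varepsilon w_1)$ with $w_1=2\rho-1\ge-1+\delta$. Since the third objective does not increase,

$$\varepsilon^2(w_1+1)\Big(w_1-1+\frac\varepsilon6(w_1^2-w_1+1)\Big)\le0.$$

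As $w_1^2-w_1+1\ge3/4$, this gives $w_1\le1-\varepsilon/8$. Hence $|w_1|\le1-\delta$, and

$$N_A(x_1)\le4A,\qquad P_C(x_1)\le C(1-\delta)^2+1.$$

Let $y$ be a critical point with $N_A(y)\le N_A(x_1)$. Since $(4C+1)/(12A)\le\delta/2$, Lemma 4.4(iii) gives $P_C(y)\ge-4+C(1-\delta/2)^2$. Therefore

$$P_C(y)-P_C(x_1)\ge C\big(\delta-\tfrac34\delta^2\big)-5=1-\tfrac92\delta>0,$$

because $\delta\le1/48$. □

**Remark 4.1.** With $\rho_*=1/2$, Theorem 4.6 covers all three rules of [9, Algorithm 3.2]. The unit step is rejected, and the Armijo rule returns $1/2$. The Goldstein and Wolfe rules require, for some $\nu\in(\sigma,1)$, respectively,

$$N_A(x_1)-N_A(x_0)\ge\nu\rho\,\theta(x_0)\qquad\text{and}\qquad\nabla N_A(x_1)^Ts(x_0)\ge\nu\,\theta(x_0).$$

These inequalities force $\rho\ge2-\nu$ and $\rho\ge1-\nu/2$, respectively. So any stepsize that one of the three rules returns is at least $1/2$. The coincidence of the damped and full-step methods, proved in [9, Theorem 3.5] under common constants, thus has no unit-free counterpart.
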